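# The Exact Convergence Rate of a Nonmonotone Trust Region Algorithm for LC¹ Problems with a Bounded Level Set

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhou and Xu proved that their nonmonotone trust region algorithm for LC¹ minimization satisfies $\liminf\|\nabla f(x_k)\|=0$, assuming a bounded level set and a curvature condition. We remove the curvature condition, prove that the gradients tend to zero, and determine the worst-case number of iterations needed to reach $\|\nabla f\|\le\varepsilon$ in each fixed dimension $n$. Its exact order is $\varepsilon^{-1}$ for $n=1$, $\varepsilon^{-2}\log^{-2}(1/\varepsilon)$ for $n=2$, and $\varepsilon^{-2}$ for $n\ge3$. If the LC¹ objective is also piecewise $C^{q-1,1}$, the exact order is $\varepsilon^{-1-(n-1)/(q-1)}$ for $q>n$, $\varepsilon^{-2}\log^{-n}(1/\varepsilon)$ for $q=n$, and $\varepsilon^{-2}$ for $q<n$. The constants depend on the dimension, the size of the level set, the smoothness data and the parameters of the algorithm. The main tool is a sharp quantitative Sard theorem at the critical smoothness.

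## 1. Introduction

We study the problem
$$
(P)\qquad \min_{x\in\mathbb R^n} f(x), \tag{1.1}
$$
for $f\in LC^1$, the class of differentiable functions with locally Lipschitz gradient.

Sun, de Sampaio and Yuan [16] gave a trust region algorithm for (1.1) whose model uses the second order Dini upper directional derivative. Zhou and Xu [21] added the nonmonotone rule of Grippo, Lampariello and Lucidi [10]. Their main result [21, Theorem 3.3] is that $\liminf\|\nabla f(x_k)\|=0$ if the initial level set is bounded and the curvature along all trial steps lies between two positive constants.

The usual quantitative form of such a theorem bounds the first index $N(\varepsilon)$ at which $\|\nabla f(x_k)\|\le\varepsilon$. The bound $O(\varepsilon^{-2})$ is known for nonmonotone line searches [6] and for trust region methods; see [8, 14] for recent versions. Gratton, Sim and Toint [9] refined bounds of this type to $o(\varepsilon^{-2})$ for a fixed function. Faster rates are known for definable functions [12] and under a Kurdyka–Łojasiewicz inequality [13].

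Without such structure, the order $\varepsilon^{-2}$ is regarded as sharp. However, the standard examples use iterates that go to infinity [5] or a dimension that grows with $1/\varepsilon$ [4]. They do not settle the setting of [21], where the dimension is fixed and the level set is bounded.

We find the exact order in that setting. For integers $n\ge1$ and $q\ge2$, put
$$
\varphi_{n,q}(\varepsilon)=
\begin{cases}
\varepsilon^{-1-(n-1)/(q-1)}, & q>n,\\
\varepsilon^{-2}\log^{-n}(1/\varepsilon), & q=n,\\
\varepsilon^{-2}, & q<n.
\end{cases} \tag{1.2}
$$
Suppose that $f\in LC^1$ has a bounded initial level set and is a selection of finitely many $C^{q-1,1}$ functions. For $q=2$ the last condition holds automatically. Theorem 3.7 shows, without the curvature condition, that
$$
\nabla f(x_k)\to0,\qquad N(\varepsilon)=O(\varphi_{n,q}(\varepsilon)).
$$
Theorem 4.3 shows that this order is attained for every pair $(n,q)$.

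In the plane, the smallest of the first $k$ gradient norms is therefore $O(1/(\sqrt k\log k))$, under fewer hypotheses than in [21]. If the pieces are $C^\infty$, it is $O(k^{-1+\eta})$ for every $\eta>0$ in every dimension, with no convexity or Łojasiewicz assumption. We also show that for $C^2$ functions the hypotheses of [21] force R-linear convergence of the iterates (Theorem 3.8).

The proof counts iterations by the measure of the near-critical values of $f$. This is related to the talweg estimates for lengths of gradient curves [2]. For $q>n$, the required measure estimate is Yomdin's [19]. At $q=n$ his bound gives no decay, while Bates [1] proved that the critical values form a null set. We prove the decay rate $\log^{-n}$ in this case. The lower bounds adapt Whitney's idea of a function that varies along an arc of critical points [18].

To our knowledge, the logarithmic Sard estimate and the exact orders (1.2) on bounded level sets are new. The upper bound for $q<n$ is the usual one, and the passage from $\liminf$ to $\lim$ follows a classical argument [7]. Our lower bounds concern this algorithm only; methods that search the domain globally can be faster in low dimension [11, 17].

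## 2. Algorithm and Basic Assumptions

Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and
$$
f''_D(x;d)=\limsup_{t\downarrow0}\frac{(\nabla f(x+td)-\nabla f(x))^Td}{t}.
$$
The model at $x_k$ is
$$
\Phi_k(d)=f_k+g_k^Td+\tfrac12f''_D(x_k;d).
$$
For a fixed $\beta_0\in(0,1]$, the trial step $d_k$ must satisfy $\|d_k\|\le\Delta_k$ and
$$
p_k:=f_k-\Phi_k(d_k)\ \ge\ \beta_0\max_{\|d\|\le\Delta_k}\,[f_k-\Phi_k(d)]. \tag{2.1}
$$
Fix an integer $M\ge0$. The memory lengths satisfy $m(0)=0$ and $0\le m(k)\le\min\{m(k-1)+1,M\}$, and the reference value is $R_k=\max_{0\le j\le m(k)}f_{k-j}$.

**Algorithm NTR** (see [21]).

*Step 0.* Choose $x_0$, $\Delta_0>0$, $0<\beta_2<1<\beta_1$ and $0<\beta_3<\beta_4<1$. Put $k=0$.

*Step 1.* Stop if $g_k=0$. Otherwise find a trial step satisfying (2.1).

*Step 2.* Form $r_k=[R_k-f(x_k+d_k)]/[R_k-\Phi_k(d_k)]$.

*Step 3.* If $r_k>\beta_2$, the iteration is *successful*: take $x_{k+1}=x_k+d_k$ and $\Delta_{k+1}\in[\Delta_k,\beta_1\Delta_k]$. Otherwise take $x_{k+1}=x_k$ and $\Delta_{k+1}\in[\beta_3\Delta_k,\beta_4\Delta_k]$.

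*Step 4.* Increase $k$ by one and return to Step 1.

We have set the stopping tolerance to zero. With tolerance $\varepsilon$, the algorithm would stop at
$$
N(\varepsilon)=\inf\{k:\|g_k\|\le\varepsilon\}.
$$

A function is $C^{q-1,1}$ if its derivatives of order $q-1$ exist and are locally Lipschitz. We consider three assumptions.

**A1.** There are $0<c_1\le c_2$ with $c_1\|d_k\|^2\le f''_D(x_k;d_k)\le c_2\|d_k\|^2$ for all $k$.

**A2.** The set $\Omega=\{x:f(x)\le f(x_0)\}$ lies in a closed ball $B(x_0,D)$.

**A3.** For an integer $q\ge2$, there are $C^{q-1,1}$ functions $F_1,\dots,F_I$ on $\mathbb R^n$ with $f(x)\in\{F_1(x),\dots,F_I(x)\}$ for all $x$.

Assumptions A1 and A2 are those of [21]. Our main theorem does not use A1. Every $f\in LC^1$ satisfies A3 with $q=2$ and $F_1=f$. Quadratic penalty functions and augmented Lagrangians for inequality constrained problems with $C^\infty$ data satisfy it for every $q$.

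Let $L>0$ be a Lipschitz constant of $\nabla f$ on $B(x_0,3D)$. On the same ball, let $\Lambda$ bound the derivatives of the $F_i$ of orders $1,\dots,q-1$ and the Lipschitz constants of those of order $q-1$. The *data* are
$$
n,\ q,\ I,\ D,\ L,\ \Lambda,\ M,\ \Delta_0,\ \beta_0,\dots,\beta_4 .
$$
Positive constants $c,C$, and the meaning of "small", depend only on the data. We write $|S|$ for the Lebesgue measure of a set $S$, and $B$ for the closed unit ball.

Replacing $f$ by $f(x_0+Dx)/(LD^2)$ and $\Delta_k$ by $\Delta_k/D$ maps runs to runs. In Section 3 we therefore assume $x_0=0$ and $D=L=1$. Since $B$ contains a global minimizer,
$$
\|\nabla f(x)\|\le2,\qquad 0\le f(x)-\min f\le2,\qquad |f''_D(x;d)|\le\|d\|^2\qquad(x\in B). \tag{2.2}
$$

## 3. The Global Convergence Rate of Algorithm NTR

Throughout this section $f\in LC^1$ and A2 holds. The first three lemmas reduce the iteration count to a question about the values of $f$.

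**Lemma 3.1.** *The sequence $R_k$ is nonincreasing, $x_k\in\Omega$, and*
$$
p_k\ge\tfrac12\beta_0\|g_k\|\min\{\Delta_k,\|g_k\|\}. \tag{3.1}
$$
*Iteration $k$ is successful if*
$$
f(x_k+d_k)-\Phi_k(d_k)<(1-\beta_2)p_k. \tag{3.2}
$$
*In particular, it is successful if $\Delta_k\le\kappa\|g_k\|$, where $\kappa=\beta_0(1-\beta_2)/4$.*

*Proof.* Suppose $x_k\in\Omega$. Testing (2.1) with the step of length $\min\{\Delta_k,\|g_k\|\}$ along $-g_k$ gives (3.1). A successful iteration satisfies
$$
f_{k+1}\le(1-\beta_2)R_k+\beta_2(f_k-p_k). \tag{3.3}
$$
Thus $f_{k+1}\le R_k$ whether or not the iteration is successful, and $R_{k+1}\le\max\{R_k,f_{k+1}\}=R_k$. The first assertions follow by induction.

Condition (3.2) implies success because
$$
1-r_k=\frac{f(x_k+d_k)-\Phi_k(d_k)}{R_k-f_k+p_k}
$$
and $R_k\ge f_k$. If $\Delta_k\le\kappa\|g_k\|$, then $x_k+d_k\in2B$, and the numerator is at most $\Delta_k^2\le\kappa\|g_k\|\Delta_k\le(1-\beta_2)p_k/2$. ∎

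If a run stops, we extend it by constant iterates with $m(k)=0$, so that $R_k$ is defined for all $k$.

**Lemma 3.2.** *If iteration $k$ is successful, then*
$$
R_k-R_{k+M+1}\ge\beta_2^{M+1}(R_k-f_k+p_k). \tag{3.4}
$$

*Proof.* By (3.3), $R_k-f_{k+1}\ge\beta_2(R_k-f_k+p_k)$. For every $j>k$, successful or not,
$$
f_{j+1}\le(1-\beta_2)R_j+\beta_2f_j\le(1-\beta_2)R_k+\beta_2f_j .
$$
Hence $R_k-f_{j+1}\ge\beta_2(R_k-f_j)$. Now use $R_{k+M+1}\le\max_{k<j\le k+M+1}f_j$. ∎

For a $C^1$ function $F$ and $t>0$, call $x\in B$ *$t$-critical* if $\|\nabla F(x)\|\le t$. Define
$$
Y_t(F)=\{y\in\mathbb R:\ |y-F(x)|\le t^2\text{ for some $t$-critical point }x\}.
$$

**Lemma 3.3.** *Let $T_\varepsilon=\{2^j\varepsilon:j\ge1\}\cap(0,4)$. For small $\varepsilon$,*
$$
N(\varepsilon)\le C\log\frac1\varepsilon+\frac C\varepsilon\sum_{t\in T_\varepsilon}\frac{|Y_t(f)|}{t}. \tag{3.5}
$$

*Proof.* Fix a finite integer $N\le N(\varepsilon)$. By Lemma 3.1, $\Delta_k\ge\beta_3\kappa\varepsilon$ for $k\le N$. Hence $p_k\ge c\varepsilon\|g_k\|$ for $k<N$.

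For a successful $k<N$, put
$$
t_k=\max\{\|g_k\|,\sqrt{R_k-f_k}\}\in(\varepsilon,2].
$$
Whichever term gives the maximum, (3.4) yields $R_k-R_{k+M+1}\ge c_0\varepsilon t_k$ for a constant $c_0\in(0,1]$. The interval $J_k=(R_k-c_0\varepsilon t_k,R_k]$ therefore satisfies
$$
J_k\subset(R_{k+M+1},R_k],\qquad J_k\subset[f_k-t_k^2,f_k+t_k^2]\subset Y_{t_k}(f).
$$
By the first inclusion, each real number lies in at most $M+1$ of these intervals. By the second, the number of successful $k<N$ with $t/2<t_k\le t$ is at most
$$
\frac{2(M+1)|Y_t(f)|}{c_0\varepsilon t}.
$$
Summing over $t\in T_\varepsilon$ bounds the number $S$ of successful iterations before $N$.

Finally, $\beta_3\kappa\varepsilon\le\Delta_N\le\Delta_0\beta_1^S\beta_4^{N-S}$, so $N-S\le C(S+\log(1/\varepsilon))$. ∎

We next estimate $|Y_t(f)|$, using two known facts about polynomials.

**Lemma 3.4.** *Let $P$ be a polynomial on $\mathbb R^n$ of degree at most $d$, where $d\ge1$.*

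(i) (See [19, 20].) *The values of $P$ at those points of a ball of radius $w$ where $\|\nabla P\|\le t$ can be covered by $C(n,d)$ intervals of length $tw$.*

(ii) (See [3].) *If $\|P\|:=\max_{2B}|P|>0$, then for all $\eta>0$,*
$$
|\{v\in2B:|P(v)|\le\eta\|P\|\}|\le C(n,d)\,\eta^{1/d}.
$$

The following lemma is the source of the logarithmic gain.

**Lemma 3.5.** *Let $q=n\ge2$, and let $F$ be one of the functions in A3. Put*
$$
E_s=\{x\in B:\ \|D^jF(x)\|\le s^{n-j}\text{ for }1\le j\le n-1\},
$$
*and let $Z_s$ be the closed $s^n$-neighbourhood of $F(E_s)$. For small $s>0$,*
$$
|Z_s|\le C\log^{-n}(1/s).
$$

*Proof.* Assume $E_s\ne\emptyset$, and put $u(x)=s+\operatorname{dist}(x,E_s)$. This function is 1-Lipschitz, and $\{u\le1\}\subset2B$. Taylor's formula at a nearest point of $E_s$ gives a constant $K\ge1$ such that
$$
\|\nabla F(x)\|\le Ku(x)^{n-1}\qquad\text{if }u(x)\le1. \tag{3.6}
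$$

Let $\rho_j=2^{j+2}Ks$, and let $J$ be the largest index with $\rho_J\le1/2$. Then $J+1\ge c\log(1/s)$. For $0\le j\le J$ and $y\in\mathbb R$, define
$$
G_j(y)=\{x:|F(x)-y|\le\rho_j^n,\ u(x)\le\rho_j\},\qquad a_j(y)=\rho_j^{-n}|G_j(y)|,
$$
$$
\theta_j(y)=\rho_j^{-n}\,\bigl|Z_s\cap[y-\rho_j^n/4,\ y+\rho_j^n/4]\bigr|\le\tfrac12 .
$$

We first derive an isoperimetric estimate for $G_j(y)$. Let $\chi(\tau)=\min\{1,(2-\tau)_+\}$ and
$$
\psi(x)=\chi\bigl(|F(x)-y|/\rho_j^n\bigr)\,\chi\bigl(u(x)/\rho_j\bigr).
$$
This Lipschitz function equals 1 on $G_j(y)$ and vanishes outside the compact set $\{|F-y|\le2\rho_j^n,\ u\le2\rho_j\}$. Almost everywhere on that set, (3.6) gives
$$
\|\nabla\psi\|\le Ku^{n-1}\rho_j^{-n}+\rho_j^{-1}\mathbf 1_{\{u\ge\rho_j\}}\le C_1u/\rho_j^2,\qquad C_1=2^{n-2}K+1.
$$
The Sobolev inequality $\|\psi\|_{L^{n/(n-1)}}\le\|\nabla\psi\|_{L^1}$ now yields
$$
a_j(y)^{1-1/n}\le C_1\rho_j^{-n}\int_{\{|F-y|\le2\rho_j^n,\ u\le2\rho_j\}}\frac{u}{\rho_j}\,dx. \tag{3.7}
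$$

We claim that, for a sufficiently small constant $\lambda>0$,
$$
a_j(y)\ge\lambda(j+1)^n\theta_j(y)\qquad(y\in\mathbb R,\ 0\le j\le J). \tag{3.8}
$$
If $\theta_0(y)>0$, some $x\in E_s$ has $|F(x)-y|\le s^n+\rho_0^n/4$. On $B(x,s)$ we have $u\le2s$ and $|F-F(x)|\le2^{n-1}Ks^n$. Thus $B(x,s)\subset G_0(y)$, and (3.8) holds for $j=0$ provided $\lambda\le|B|/(4K)^n$.

Suppose (3.8) holds for the indices $0,\dots,j$, where $j<J$, and write $\rho=\rho_{j+1}$. For $i\le j$ and $z\in\mathbb R$, inequality (3.7) and $\theta_i\le1$ give
$$
\lambda^{1-1/n}(i+1)^{n-1}\theta_i(z)\le C_1\rho_i^{-n}\int_{\{|F-z|\le2\rho_i^n,\ u\le2\rho_i\}}\frac u{\rho_i}\,dx.
$$
Integrate over $|z-y|\le\rho^n/2$, noting that $\rho_i^n\le\rho^n/4$. By Fubini's theorem, the integral of $\theta_i$ is at least $\rho^n\theta_{j+1}(y)/2$. On the right, only points $x\in G_{j+1}(y)$ contribute, each for a set of $z$ of length at most $4\rho_i^n$. Hence
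$$
\tfrac12\lambda^{1-1/n}(i+1)^{n-1}\rho^n\theta_{j+1}(y)\le4C_1\int_{G_{j+1}(y)}\frac u{\rho_i}\mathbf 1_{\{u\le2\rho_i\}}\,dx.
$$
Sum over $i=0,\dots,j$, using
$$
\sum_i\frac u{\rho_i}\mathbf 1_{\{u\le2\rho_i\}}\le4,\qquad \sum_{i=0}^j(i+1)^{n-1}\ge\frac{(j+2)^n}{n2^n}.
$$
We obtain
$$
a_{j+1}(y)\ge\frac{\lambda^{1-1/n}}{32C_1n2^n}\,(j+2)^n\theta_{j+1}(y).
$$
This proves (3.8), provided also $\lambda^{1/n}\le(32C_1n2^n)^{-1}$.

Finally, integrate (3.8) with $j=J$ over $y\in\mathbb R$. Since $\int a_J\le2|2B|$ and $\int\theta_J=|Z_s|/2$, we get $|Z_s|\le C(J+1)^{-n}$. ∎

**Lemma 3.6.** *Suppose A3 holds. For $0<t\le4$,*
$$
|Y_t(f)|\le
\begin{cases}
Ct^{(q-n)/(q-1)}, & q>n,\\
C\log^{-n}(8/t), & q=n,\\
C, & q<n.
\end{cases} \tag{3.9}
$$

*Proof.* By (2.2), $|Y_t(f)|\le34$. It remains to treat $q\ge n$ and small $t$.

The finitely many closed sets $\{f=F_i\}$ cover $\mathbb R^n$, so the union of their interiors is dense. Every $x$ thus lies in the closure of one of these interiors. For that index, continuity gives $f(x)=F_i(x)$ and $\nabla f(x)=\nabla F_i(x)$. Hence $Y_t(f)\subset\bigcup_iY_t(F_i)$, and it suffices to consider one function $F=F_i$.

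*Case (a): $q>n$.* This is Yomdin's argument. Put $w=t^{1/(q-1)}$ and take a grid of cubes of side $w$. On a cube meeting $B$, a Taylor polynomial $P$ of degree $q-1$ satisfies
$$
|F-P|\le Cw^q,\qquad \|\nabla F-\nabla P\|\le Ct.
$$
Also $t^2\le tw=w^q$. By Lemma 3.4(i), the $t$-critical points in this cube contribute at most $Cw^q$ to $|Y_t(F)|$. There are at most $Cw^{-n}$ cubes, which proves (3.9). The estimate for a single cube holds for every $q\ge2$.

*Case (b): $q=n=2$.* Here $Y_t(F)=Z_t$, and Lemma 3.5 applies.

*Case (c): $q=n\ge3$.* Keep $w=t^{1/(n-1)}$, and put $s=w^{1/3}$ and $\rho=w^{2/3}$. Since $t^2\le s^n$, the $t$-critical points in $E_s$ contribute at most $|Z_s|\le C\log^{-n}(1/t)$.

Let $X$ be the set of the remaining $t$-critical points. Cover it by at most $C\rho^{-n}$ balls $B(x,\rho)$ with centres $x\in X$, and fix one centre. Since $t\le s^{n-1}$ and $x\notin E_s$, we have $\|D^jF(x)\|>s^{n-j}$ for some $2\le j\le n-1$.

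Take the Taylor polynomial of degree $n-2$ of $v\mapsto\nabla F(x+\rho v)$ at $0$. By equivalence of norms on polynomials, one of its components $P$ satisfies
$$
\|P\|\ge cs^{n-j}\rho^{j-1}\ge cs\rho^{n-2}.
$$
If $v\in B$ and $x+\rho v\in X$, then
$$
|P(v)|\le t+C\rho^{n-1}\le C(\rho/s)\|P\|.
$$
Since $\|\nabla P\|\le C\|P\|$ on $2B$, all points within distance $\sqrt n\,w/\rho$ of such a $v$ satisfy
$$
|P|\le C(\rho/s+w/\rho)\|P\|\le Cw^{1/3}\|P\|.
$$
Apply Lemma 3.4(ii) with $d=n$ and sum over the balls. The $\sqrt n\,w$-neighbourhood of $X$ has volume at most $Cw^{1/(3n)}$. Therefore at most $Cw^{-n+1/(3n)}$ grid cubes meet $X$. Each contributes at most $Cw^n$, so $X$ contributes at most $Cw^{1/(3n)}\le C\log^{-n}(1/t)$. ∎

**Theorem 3.7.** *Let $f\in LC^1$ satisfy A2. Every run of Algorithm NTR either stops at a stationary point or satisfies*
$$
\lim_{k\to\infty}\|\nabla f(x_k)\|=0. \tag{3.10}
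$$
*If A3 holds, as it always does with $q=2$, then for all small $\varepsilon$,*
$$
N(\varepsilon)\le C\varphi_{n,q}(\varepsilon), \tag{3.11}
$$
*where $C$ depends only on the data.*

*Proof.* For $n\ge2$, insert (3.9) into (3.5).

- If $q>n$, the sum is at most $C\sum_{t\in T_\varepsilon}t^{-(n-1)/(q-1)}\le C\varepsilon^{-(n-1)/(q-1)}$.
- If $q=n$, the terms with $t\le\sqrt\varepsilon$ total at most $C\varepsilon^{-1}\log^{-n}(1/\varepsilon)$, and the others total at most $C\varepsilon^{-1/2}$.
- If $q<n$, the sum is at most $C/\varepsilon$.

For $n=1$, consider a component $U$ of $\{x\in[-1,1]:|f'(x)|<2t\}$ that contains a $t$-critical point. It contributes at most $\int_U|f'|+2t^2$ to $|Y_t(f)|$. Unless $U=[-1,1]$, the 1-Lipschitz function $|f'|$ passes from $t$ to $2t$ on the closure of $U$, so $\int_U|f'|\ge t^2$. Thus
$$
|Y_t(f)|\le2t^2+3\int_{-1}^1|f'|\,\mathbf 1_{\{|f'|<2t\}}\,dx.
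$$
Dividing by $t$ and summing the geometric series shows that the sum in (3.5) is bounded. This proves (3.11) in all cases.

Now suppose the run is infinite. No $g_k$ vanishes and $N(\varepsilon)$ is finite for every $\varepsilon>0$, so $\liminf\|g_k\|=0$. By (3.4), the sum of $p_k$ over the successful iterations is finite.

Fix $\eta>0$. For large successful $j$ we have $p_j<\beta_0\eta^2/2$. If also $\|g_j\|>\eta$, then (3.1) gives $p_j\ge\beta_0\eta\|d_j\|/2$. For large $k$, let $k'\ge k$ be the first index with $\|g_{k'}\|\le\eta$. Then
$$
\|g_k\|\le\eta+\|x_k-x_{k'}\|\le\eta+\frac2{\beta_0\eta}\sum_{j\ge k,\ j\text{ successful}}p_j .
$$
Hence $\limsup\|g_k\|\le\eta$, which proves (3.10). ∎

The proof uses the model only through (3.1) and the bound on its second order term in (2.2). Theorem 3.7 therefore also holds for quadratic models with uniformly bounded matrices and steps achieving a fixed fraction of the Cauchy decrease, with $L$ enlarged to bound those matrices.

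We now turn to A1. Theorem 4.3 will show that it does not improve the order for general LC¹ functions. For $C^2$ functions its effect is much stronger.

**Theorem 3.8.** *Let $f\in C^2$, and let an infinite run satisfy A1 and A2. Then $x_k$ converges to a stationary point $x^*$, and*
$$
\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\sqrt{1-\beta_0}.
$$

*Proof.* Write $H_k=\nabla^2f(x_k)$. By A1,
$$
0<p_k\le\|g_k\|\|d_k\|-\tfrac12c_1\|d_k\|^2 .
$$
Thus $\|d_k\|\le2\|g_k\|/c_1$, and (3.10) gives $d_k\to0$ and $p_k\to0$. By (3.1), $\|d_k\|^2=O(p_k)$. The model error is $o(\|d_k\|^2)$, so (3.2) shows that all late iterations are successful. Hence $\Delta_k$ is bounded away from zero. Together with (2.1) and $p_k\to0$, this gives $\liminf\lambda_{\min}(H_k)\ge0$.

Fix $\mu\in(0,1)$. For large $k$, the eigenvalues of $A_k=H_k+\mu\,\mathrm{Id}$ lie in $[\mu/2,2]$. Put
$$
Q_k(v)=\tfrac12v^TA_k^{-1}v,\qquad W_k=Q_k(g_k)\ge\tfrac14\|g_k\|^2.
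$$
The step $-A_k^{-1}g_k$ is eventually feasible and decreases the model by at least $W_k$. Therefore $p_k\ge\beta_0W_k$. Expanding $g_k+H_kd_k=(g_k-\mu d_k)+A_kd_k$ gives
$$
Q_k(g_k+H_kd_k)=Q_k(g_k-\mu d_k)-p_k-\tfrac12\mu\|d_k\|^2
\le\bigl(\sqrt{W_k}+\sqrt\mu\,\|d_k\|\bigr)^2-\beta_0W_k .
$$
Moreover, $g_{k+1}=g_k+H_kd_k+o(\|g_k\|)$ and $H_{k+1}-H_k\to0$. Consequently
$$
W_{k+1}\le\bigl[(1+4\sqrt\mu/c_1)^2-\beta_0+o(1)\bigr]W_k .
$$
Since $\mu$ is arbitrary, $\limsup\|g_k\|^{1/k}\le\sqrt{1-\beta_0}$. Summing $\|x_{k+1}-x_k\|\le2\|g_k\|/c_1$ completes the proof. ∎

## 4. The Sharpness of the Rate

In this section we drop the normalization $D=L=1$. The success criterion (3.2) does not depend on it. We use Whitney's extension theorem in the following form.

**Lemma 4.1.** (See [15, Chapter VI].) *Let $F$ be smooth near a closed set $T\subset\mathbb R^n$, and let $P_y$ be its Taylor polynomial of degree $q-1$ at $y$. Suppose that for all $x,y\in T$ and $|\alpha|\le q-1$,*
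$$
|\partial^\alpha F(x)|\le A,\qquad|\partial^\alpha(F-P_y)(x)|\le A\|x-y\|^{q-|\alpha|}.
$$
*Then some $C^{q-1,1}$ function on $\mathbb R^n$ agrees with $F$ on $T$, together with its derivatives of order at most $q-1$. These derivatives and their Lipschitz constants are bounded on $\mathbb R^n$ by $C(n,q)A$.*

The iterates will follow a long lattice path whose distant parts are well separated. The construction is a version of Lebesgue's Z-shaped curve with gaps inserted. Put
$$
s_\nu=\sum_{j=1}^\nu2^{(\nu-j)/n+j/q}.
$$

**Lemma 4.2.** *For every $\nu\ge1$ there is a path $z_0=0,z_1,\dots,z_\ell$ in $\mathbb Z^n\cap[0,4s_\nu]^n$, with unit steps and $\ell\ge2^\nu$, such that*
$$
|i-j|\le C_0\|z_i-z_j\|^q\qquad(0\le i,j\le\ell). \tag{4.1}
$$
*The constant $C_0\ge1$ depends only on $n$.*

*Proof.* For $n=1$, take a straight path of length $2^\nu$. Let $n\ge2$. We construct paths $\Gamma_\nu$, each lying in a coordinate box and joining the corner $0$ to the opposite corner. Start with $\Gamma_0=\{0\}$.

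Suppose $\Gamma_{\nu-1}$ ends at $a$. Choose $i\in\{1,\dots,n\}$ with $i\equiv\nu\pmod n$, and put $b=\lceil2^{\nu/q}\rceil$. The path $\Gamma_\nu$ consists of three parts:

1. the path $\Gamma_{\nu-1}$;
2. a connector that takes $b$ steps along $e_i$, decreases the other coordinates to zero one at a time, and takes $b$ more steps along $e_i$;
3. the translate $\Gamma_{\nu-1}+(a_i+2b)e_i$.

The $i$-th side of the box becomes $2a_i+2b$, and the other sides are unchanged. Summing this recurrence shows that all sides are at most $4s_\nu$. The lengths satisfy $\ell_1\ge2$ and
$$
2\ell_{\nu-1}\le\ell_\nu\le2\ell_{\nu-1}+4ns_\nu .
$$
Since $s_\nu\le\nu2^{\nu/2}$, we get $2^\nu\le\ell_\nu\le C_02^\nu$ with $C_0=4n\sum_{j\ge1}j2^{-j/2}$.

We prove (4.1) by induction. It is inherited by pairs in the same copy of $\Gamma_{\nu-1}$. The connector is monotone in every coordinate, so two of its vertices $z,z'$ are at path distance $\|z-z'\|_1\le\|z-z'\|^q$.

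Let $z$ be in the first copy and $z'$ outside it. If $z'=a+\tau e_i$ is on the first leg of the connector, then $(z'-a)^T(a-z)\ge0$. Hence
$$
\|z'-z\|^q\ge\|a-z\|^q+\tau^q,
$$
and the induction hypothesis for $z$ and $a$ gives (4.1). For any later $z'$ we have $\|z'-z\|\ge b$, so $C_0\|z'-z\|^q\ge\ell_\nu$. Pairs involving the second copy are treated in the same way, using the last leg of the connector. ∎

**Theorem 4.3.** *Fix $n\ge1$, $q\ge2$ and the parameters of Algorithm NTR. There are constants $c,D,L,\Lambda>0$ with the following property. For every small $\varepsilon$ there is an $f\in LC^1$, satisfying A2 and A3 with these constants and $I\le3$, and a run with exact subproblem solutions for which*
$$
N(\varepsilon)\ge c\,\varphi_{n,q}(\varepsilon).
$$
*The memory lengths may be chosen arbitrarily. If $q=2$, the radius updates may also be chosen arbitrarily, and A1 holds with $c_1=c_2=1$. If $q\ge3$, the run keeps the radius unchanged at successful iterations.*

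*Proof.* All constants below are independent of $\varepsilon$. Put $x_0=0$, $h=4\varepsilon$ and $w=h^{1/(q-1)}$. Take the path of Lemma 4.2 for the largest $\nu$ with $4\sqrt n\,ws_\nu\le1/2$.

In the cases $q>n$, $q=n$ and $q<n$, the order of $s_\nu$ is respectively $2^{\nu/n}$, $\nu2^{\nu/n}$ and $2^{\nu/q}$. The order of $2^\nu$ is therefore respectively $w^{-n}$, $w^{-n}\log^{-n}(1/w)$ and $w^{-q}$. In each case
$$
2^\nu w/h\ge c\,\varphi_{n,q}(\varepsilon). \tag{4.2}
$$

*Case (a): $q=2$.* Here $w=h$. Put $y_k=hz_k$, $v_k=y_k-y_{k+1}$ for $k<\ell$, and $v_\ell=0$. On the disjoint balls $B(y_k,h/4)$, define
$$
F(x)=-kh^2+v_k^T(x-y_k)+\tfrac12\|x-y_k\|^2 .
$$
If $x$ and $y$ lie in the balls with indices $i\ne j$, then $\|x-y\|\ge\|y_i-y_j\|/2\ge h/2$. By (4.1),
$$
|F(x)-F(y)|\le(|i-j|+1)h^2\le C\|x-y\|^2,\qquad\|\nabla F(x)\|\le2h\le4\|x-y\|.
$$
The balls lie in $B$ and $F(0)=0$, so Lemma 4.1 applies with a constant $A$. Let $\widetilde F$ be the extension, and set
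$$
f(x)=\widetilde F(x)+(\|x\|^2-1)_+^2 .
$$
This function satisfies A2 and A3 with uniform constants.

At $y_k$ we have $\nabla f=v_k$ and $f''_D(y_k;d)=\|d\|^2$. If $\Delta_k\ge h$, the exact step is $-v_k$ and leads to $y_{k+1}$. The model decreases by $h^2/2$ and $f$ decreases by $h^2$, so the step is successful by (3.2). For $h\le\Delta_0$, induction gives $x_k=y_k$ and $\|g_k\|=h>\varepsilon$ for all $k<\ell$. Thus $N(\varepsilon)\ge2^\nu$, and (4.2) applies.

*Case (b): $q\ge3$.* We build a smooth valley along the path, with a jump in curvature at its entrance that forces the radius down to order $h$.

*The valley.* Translate the path by $e_1$ and precede it by the segment from $-e_1$ to $e_1$. Round each corner within distance $1/4$ of its vertex, using a congruent copy of one fixed smooth arc inside the triangle spanned by the corner. Parametrize the resulting smooth curve $\gamma$ by arclength on $[-1,\ell']$, with $\gamma(0)=0$. Then $\ell'\ge2^{\nu-1}$.

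By (4.1) the lattice path is self-avoiding, and the curve has only finitely many local shapes. Hence there is a fixed $\delta\in(0,1/8)$ with the following property. Within distance $2\delta$ of $\gamma([-1/2,\ell'-1/2])$, the parameter $\sigma(z)$ of the nearest point of $\gamma$ and the function $\omega(z)=\operatorname{dist}(z,\gamma)^2/2$ are smooth, with uniformly bounded derivatives of orders $1,\dots,q$. Moreover,
$$
\nabla\sigma^T\nabla\omega=0,\qquad\tfrac12\le\|\nabla\sigma\|\le2,\qquad\|\nabla\omega(z)\|=\operatorname{dist}(z,\gamma). \tag{4.3}
$$

Let $T$ be the closed $\delta$-neighbourhood of that part of the curve, and put $F=-\sigma+\omega$. For $z,z'\in T$ with $\|z-z'\|\le\delta$, Taylor's theorem gives the remainder bounds of Lemma 4.1. For $\|z-z'\|>\delta$, they follow from the derivative bounds and from
$$
|F(z)-F(z')|\le C(1+\|z-z'\|)^q,
$$
which is a consequence of (4.1).

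The rescaled function $w^qF(x/w)$ satisfies the same remainder bounds on $wT$, which lies in the interior of $B$. Its values and its derivatives of order at most $q-1$ are uniformly bounded there. Let $\widetilde F$ be its extension by Lemma 4.1, and let $C_2$ be a Lipschitz constant of $\nabla\widetilde F$. Writing $\xi=e_1^Tx$, define
$$
f(x)=\widetilde F(x)+(\|x\|^2-1)_+^q-\tfrac12(-\xi)_+^2+(C_2+2)(-\xi-h)_+^2 .
$$
The last two terms have sum at least $-2h^2$. Thus $f\in LC^1$ satisfies A2 and A3 with three pieces and uniform constants.

*The first iterations.* Write $d=\tau e_1+d^\perp$ with $d^\perp\perp e_1$. We have $f(0)=0$, and the model at $0$ is
$$
-h\tau-\tfrac12(-\tau)_+^2+\tfrac12w^{q-2}\|d^\perp\|^2 .
$$
For a radius $\Delta>4h$, its minimizer is $-\Delta e_1$. This step is rejected, because
$$
f(-\Delta e_1)\ge h\Delta-\tfrac12(C_2+1)\Delta^2+\tfrac9{16}(C_2+2)\Delta^2>0 .
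$$
For small $\varepsilon$, the radius therefore decreases to a value $\Delta\in(4\beta_3h,4h]$. At that radius $\Delta e_1$ is an exact solution. It is accepted, since the model is exact along it. We keep the radius equal to $\Delta$ from then on.

*The motion along the valley.* Put $\lambda=\Delta/w=O(w^{q-2})$. The $o(\cdot)$ terms below are uniform as $\varepsilon\to0$. Suppose the current iterate is $wz$, where
$$
\operatorname{dist}(z,\gamma)\le\delta/2,\qquad0<\sigma(z)\le\ell'-1. \tag{4.4}
$$
Then $e_1^Tz>0$, so $f(x)=w^qF(x/w)$ near the iterate. The gradient is $g=h\nabla F(z)$, with $\|g\|\ge h/2>\varepsilon$, and the Hessian is $O(w^{q-2})$.

The quadratic term of the model is thus $o(\|g\|\Delta)$. Comparison with $-\Delta g/\|g\|$ shows that every exact step equals $-\Delta g/\|g\|+o(\Delta)$. If $wz'$ is the trial point, (4.3) gives
$$
\sigma(z')-\sigma(z)=\lambda\frac{\|\nabla\sigma(z)\|^2}{\|\nabla F(z)\|}+o(\lambda),\qquad
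\omega(z')-\omega(z)=-\lambda\frac{\|\nabla\omega(z)\|^2}{\|\nabla F(z)\|}+o(\lambda).
$$
So $\sigma$ increases, by at most $2\lambda$. The distance to $\gamma$ decreases if it is at least $\delta/4$, and otherwise it stays below $\delta/2$. In particular $f(wz')=w^qF(z')$. The model error is $O(w^{q-2}\Delta^2)=o(\|g\|\Delta)$, while the model decrease is $(1+o(1))\|g\|\Delta$. By (3.2), the step is successful.

Hence (4.4) persists until $\sigma$ exceeds $\ell'-1$. This takes at least $c\,2^\nu/\lambda\ge c'\,2^\nu w/h$ iterations, all with gradient norm greater than $\varepsilon$. Inequality (4.2) completes the proof. ∎

For $q=n$, these functions also show that the logarithmic estimate in Lemma 3.6 is sharp. The values along the path give $|Y_h(f)|\ge c\,2^\nu w^n\ge c'\log^{-n}(1/h)$.
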